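# An Elementary Proof of the Oracle Property for Cox's Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Li (2002) showed that nonconcave penalized partial likelihood has an oracle property in Cox's model with a fixed number of covariates and a finite follow-up interval. A short, self-contained proof is given under their conditions on the model, which allow unbounded, time-dependent covariates. A partial likelihood ratio has expectation one, and this identity turns convergence of the observed information into asymptotic normality of the score. No central limit theorem, martingale inequality or law of large numbers uniform in time is needed. Sparsity and the limit distribution then follow from one equation. The original proof uses two of its penalty conditions uniformly on shrinking neighborhoods. This uniformity is stated explicitly here, and two examples show that it cannot be dropped.

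*Key words and phrases.* Cox's regression model, moment generating function, oracle property, partial likelihood, SCAD.

## 1. Introduction

A variable selection method for survival data should discard the covariates that do not affect the hazard, without losing accuracy on the others. The main result of Fan and Li (2002), their Theorem 3.2, says that a suitably penalized partial likelihood does both in large samples. Their proof expands the likelihood three times, for the rate, for sparsity and for the limit law. Its probabilistic content comes from Andersen and Gill (1982), who use Rebolledo's martingale central limit theorem, Lenglart's inequality and a law of large numbers in a function space.

Parts of this argument have since been simplified or replaced. Hjort and Pollard (1993) used convexity to obtain consistency and normality of the unpenalized estimator together, while keeping Rebolledo's theorem for the score. Alternatively, one can approximate the score by a sum of independent terms, bound the remainder and apply a classical central limit theorem [Lin and Wei (1989); Yu, Bradic and Samworth (2021)]. For the penalty, Kim, Choi and Oh (2008) in linear regression and Bradic, Fan and Jiang (2011) in Cox's model verified that a maximizer over the true submodel is a local maximizer in the full model. These treatments of Cox's model all analyze the information and the score separately.

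We show that the analysis of the information suffices. After a truncation that changes nothing with probability tending to one, the normalized observed information is bounded, and it converges by the ordinary law of large numbers. The partial likelihood ratio still has mean one. Writing $\mathbf Z_n$ for the normalized score and $I$ for the limiting information, we therefore have

$$E\exp\{\mathbf u^T\mathbf Z_n-\tfrac12\mathbf u^TI\mathbf u+o_P(1)\}=1,$$

where the $o_P(1)$ term is bounded. Hence the moment generating function of $\mathbf Z_n$ tends to that of $N(\mathbf 0,I)$. The score is never decomposed, its variance is never computed, and no Lindeberg condition is checked. Beyond the law of large numbers and standard facts about convergence, the only result quoted is the continuity theorem for moment generating functions.

The ingredients have precedents. That a quadratic log-likelihood with constant curvature forces normality is an idea of Le Cam [Le Cam and Yang (2000), Chapter 6; see also Geyer (2013)]. Products with mean one are also a classical device for proving martingale limit theorems [McLeish (1974)]. The mean-one identity expresses Cox's (1975) interpretation of partial likelihood, and ter Schure, Pérez-Ortiz, Ly and Grünwald (2024) use it for sequential testing. Our treatment of the penalty condenses the comparisons made by Fan and Li (2001, 2002), and its last step is the submodel argument mentioned above. The contribution is to combine these ideas so that the oracle property follows directly from the model.

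Section 2 gives the conditions on the penalty, and Section 3 states the theorems. Section 4 explains why the penalty conditions need uniformity. All proofs of the theorems are in Section 5. The frailty model of Fan and Li (2002) is not considered.

## 2. Nonconcave penalties

Let $\boldsymbol\beta_0=(\beta_{10},\ldots,\beta_{d0})^T=(\boldsymbol\beta_{10}^T,\mathbf 0^T)^T$ be the true parameter, where $d$ is fixed and exactly the first $s$ components are nonzero. Other vectors are partitioned in the same way. The penalty $p_n=p_{\lambda_n}$ is nonnegative, vanishes at $0$ and is continuous on $(0,\infty)$. Its derivatives are assumed to exist wherever a condition mentions them. Put

$$a_n=\max_{j\le s}|p_n'(|\beta_{j0}|)|,\qquad b_n=\max_{j\le s}|p_n''(|\beta_{j0}|)|,\qquad \alpha_n=n^{-1/2}+a_n,$$

$$\Sigma=\operatorname{diag}\{p_n''(|\beta_{j0}|)\}_{j\le s},\qquad \mathbf b=\{p_n'(|\beta_{j0}|)\operatorname{sgn}(\beta_{j0})\}_{j\le s}.$$

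At the nonzero coefficients, Fan and Li (2002) assume $b_n\to0$. They use this through the Taylor expansion

$$p_n'(|\beta_{j0}|+\delta)=p_n'(|\beta_{j0}|)+\{p_n''(|\beta_{j0}|)+o(1)\}\delta,\qquad j\le s, \tag{2.1}$$

uniformly in $|\delta|\le M\alpha_n$ for each fixed $M$. The expansion appears in their proof of Theorem 3.2 and, in integrated form, in that of Theorem 3.1. Because $p_n$ changes with $n$, it is an assumption, and we list it as one.

At the origin, their condition (5.6) is

$$\liminf_{n\to\infty}\ \liminf_{\theta\to0+}\ p_n'(\theta)/\lambda_n>0. \tag{2.2}$$

Their sparsity argument applies it in the uniform form

$$\liminf_{n\to\infty}\ \inf_{0<\theta\le M/\sqrt n}\ p_n'(\theta)/\lambda_n>0\qquad\text{for each }M>0. \tag{2.3}$$

Both forms are covered below.

The SCAD penalty has $p_\lambda'(\theta)=\min\{\lambda,(a\lambda-\theta)_+/(a-1)\}$ with $a>2$. The hard thresholding penalty has $p_\lambda'(\theta)=2(\lambda-\theta)_+$. If $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, both satisfy (2.1)–(2.3), with $a_n=b_n=0$ for large $n$.

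## 3. The proportional hazards model

**3.1. Penalized partial likelihood.** Let $(\mathbf x_i,T_i,C_i)$, $i=1,\ldots,n$, be independent copies of a covariate path, a survival time and a censoring time. Given $\mathbf x_i$, the times $T_i$ and $C_i$ are independent, and $T_i$ has hazard $h_0(t)\exp\{\boldsymbol\beta_0^T\mathbf x_i(t)\}$. Follow-up is restricted to $[0,1]$, which is the range of all integrals. Write

$$N_i(t)=1\{T_i\le t,\,T_i\le C_i\},\qquad Y_i(t)=1\{T_i\ge t,\,C_i\ge t\},\qquad \bar N=\sum_iN_i,$$

$$w_i(\boldsymbol\beta,t)=Y_i(t)e^{\boldsymbol\beta^T\mathbf x_i(t)},\qquad \pi_i(\boldsymbol\beta,t)=\frac{w_i(\boldsymbol\beta,t)}{\sum_kw_k(\boldsymbol\beta,t)}.$$

The log-partial likelihood and its penalized version are

$$\ell(\boldsymbol\beta)=\sum_i\int\log\pi_i(\boldsymbol\beta,t)\,dN_i(t),\qquad Q(\boldsymbol\beta)=\ell(\boldsymbol\beta)-n\sum_{j=1}^dp_n(|\beta_j|).$$

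An estimator is called a *local maximizer* if it maximizes $Q$ locally with probability tending to one.

**3.2. Oracle properties.** For $k=0,1,2$, let $s^{(k)}(t)=E\{w_1(\boldsymbol\beta_0,t)\mathbf x_1(t)^{\otimes k}\}$, where $\mathbf x^{\otimes k}$ means $1$, $\mathbf x$ and $\mathbf x\mathbf x^T$, respectively. Put $v=s^{(2)}/s^{(0)}-(s^{(1)}/s^{(0)})^{\otimes2}$.

CONDITIONS.

A. The baseline hazard $h_0$ is integrable on $[0,1]$.

B. The paths of $\mathbf x_1$ are left-continuous with right limits, and $P\{Y_1(1)=1\}>0$.

C. For some neighborhood $\mathcal B$ of $\boldsymbol\beta_0$,
$$E\sup_{t\in[0,1],\,\boldsymbol\beta\in\mathcal B}w_1(\boldsymbol\beta,t)\|\mathbf x_1(t)\|^2<\infty.$$

D. The matrix $I=\int v(t)s^{(0)}(t)h_0(t)\,dt$ is positive definite.

These are Conditions A–D of Fan and Li (2002), without the continuity and boundedness clauses of their Condition D, which need not be assumed. The theorems are numbered as in their paper.

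**THEOREM 3.1.** *Suppose that Conditions A–D and (2.1) hold, and that $a_n\to0$ and $b_n\to0$. Then $Q$ has a local maximizer with $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P(n^{-1/2}+a_n)$.*

The requirement $a_n\to0$ is implicit in the original local expansion. It is automatic in the main theorem, in which $I_1$ denotes the upper left $s\times s$ block of $I$.

**THEOREM 3.2** (Oracle property). *Suppose that Conditions A–D, (2.1) and (2.2) hold, and that $\lambda_n\to0$, $\sqrt n\lambda_n\to\infty$, $a_n=O(n^{-1/2})$ and $b_n\to0$. Then $Q$ has a root-$n$ consistent local maximizer for which*

(i) $P(\hat{\boldsymbol\beta}_2=\mathbf 0)\to1$;

(ii) $\sqrt n(I_1+\Sigma)\{\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{10}+(I_1+\Sigma)^{-1}\mathbf b\}\to N(\mathbf 0,I_1)$ *in distribution.*

*If (2.3) also holds, then every root-$n$ consistent local maximizer, including that of Theorem 3.1, satisfies* (i) *and* (ii).

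For SCAD and hard thresholding, $\Sigma$ and $\mathbf b$ eventually vanish. Thus $\sqrt n(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})\to N(\mathbf 0,I_1^{-1})$, the same limit as for the unpenalized fit of the true submodel.

## 4. Examples

The following examples show that the uniformity in Section 2 is needed for the statements themselves, whatever the method of proof. Assume Conditions A–D and take $\lambda_n=n^{-1/4}$. We use Lemma 5.3 and (5.4) below, neither of which involves the penalty.

EXAMPLE 1. *Condition (2.1) cannot be omitted.* Let $d=s=1$, $\beta_0=1$ and $p_n'(\theta)=\lambda_n\min\{1,n^2(\theta-1)^2\}$. Then $a_n=b_n=0$ and (2.3) holds. By (5.4), a root-$n$ consistent local maximizer must have $p_n'(\hat\beta)=O_P(n^{-1/2})=o_P(\lambda_n)$. Hence $|\hat\beta-1|<1/n$ with probability tending to one, and no such maximizer satisfies (ii).

EXAMPLE 2. *Condition (2.2) cannot replace (2.3) in the last assertion of Theorem 3.2.* Let $s<d$ and $p_n'(\theta)=\lambda_n(1-n\theta)_+$. Then (2.1) and (2.2) hold, and $p_n$ is constant beyond $1/n$. Let $\tilde{\boldsymbol\beta}$ be the estimator given by Theorem 3.1 with zero penalty. By (5.4) and Lemma 5.3, $\sqrt n(\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)\to N(\mathbf 0,I^{-1})$, so all $|\tilde\beta_j|$ exceed $1/n$ with probability tending to one. Thus $\tilde{\boldsymbol\beta}$ is a root-$n$ consistent local maximizer of $Q$ that violates (i).

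## 5. Proofs

**5.1. Two preliminaries.** Call $H(t)$ *predictable* if it is a measurable function of $t$, the covariate paths, the censoring times and $T_1\wedge t,\ldots,T_n\wedge t$. For predictable $H\ge0$,

$$E\int H(t)\,dN_i(t)=E\int H(t)w_i(\boldsymbol\beta_0,t)h_0(t)\,dt. \tag{5.1}$$

To see this, condition on all the variables except $T_i$. On $\{T_i\ge t\}$, $H(t)$ equals a quantity $H^\circ(t)$ fixed by the conditioning. The conditional density $f$ of $T_i$ is its hazard times its survival function. Both integrals in (5.1) therefore have conditional mean $\int H^\circ(t)1\{C_i\ge t\}f(t)\,dt$. The existence of $f$ also excludes tied failures, almost surely. (If the model is specified through intensities, as in Andersen and Gill (1982), these two facts hold by definition for the integrands used below, and the proof is unchanged.)

Next we truncate. Shrink $\mathcal B$ to a closed ball centered at $\boldsymbol\beta_0$. With extrema taken over $\mathcal B\times[0,1]$, set

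$$m_i=\inf w_i(\boldsymbol\beta,t),\qquad W_i=\sup w_i(\boldsymbol\beta,t)\{1+\|\mathbf x_i(t)\|^2\}.$$

By Condition B each covariate path is bounded and $Em_1>0$. Condition C gives $EW_1<\infty$, since $w_1$ is bounded by a constant where $\|\mathbf x_1(t)\|\le1$. Fix $K>\max(EW_1,1/Em_1)$. Let

$$S^{(k)}(\boldsymbol\beta,t)=\frac1n\sum_iw_i(\boldsymbol\beta,t)\mathbf x_i(t)^{\otimes k},\qquad V=\frac{S^{(2)}}{S^{(0)}}-\Big(\frac{S^{(1)}}{S^{(0)}}\Big)^{\otimes2},$$

and define the predictable indicator

$$G(t)=1\big\{S^{(0)}(\boldsymbol\beta,t)\ge1/K\ \text{ and }\ S^{(0)}(\boldsymbol\beta,t)+\operatorname{tr}S^{(2)}(\boldsymbol\beta,t)\le K\ \text{ for all }\boldsymbol\beta\in\mathcal B\big\}.$$

A product containing $G(t)$ is taken to be zero when $G(t)=0$. The law of large numbers for the scalars $m_i$ and $W_i$ gives $P(G\equiv1)\to1$. We may therefore prove the theorems with $\ell$ redefined as

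$$\ell(\boldsymbol\beta)=\sum_i\int G(t)\log\pi_i(\boldsymbol\beta,t)\,dN_i(t),$$

and we use this version from now on. Put

$$\mathbf Z_n=n^{-1/2}\nabla\ell(\boldsymbol\beta_0),\qquad J_n(\boldsymbol\beta)=-\frac1n\nabla^2\ell(\boldsymbol\beta)=\frac1n\int G(t)V(\boldsymbol\beta,t)\,d\bar N(t).$$

When $G(t)=1$ and $\boldsymbol\beta\in\mathcal B$, $V(\boldsymbol\beta,t)$ is a covariance matrix with trace at most $K^2$. The same bound holds for $v(t)$. Since $\bar N(1)\le n$, every sample satisfies

$$0\le\mathbf u^TJ_n(\boldsymbol\beta)\mathbf u\le K^2\|\mathbf u\|^2,\qquad\boldsymbol\beta\in\mathcal B,\ \mathbf u\in\mathbb R^d. \tag{5.2}$$

**5.2. The information and the score.**

**LEMMA 5.1.** *For any constants $r_n\to0$, $\ \sup_{\|\boldsymbol\beta-\boldsymbol\beta_0\|\le r_n}\|J_n(\boldsymbol\beta)-I\|\to0$ in probability.*

PROOF. All suprema are over this ball. For fixed $t$ and $k=0,1,2$,

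$$E\sup\|S^{(k)}(\boldsymbol\beta,t)-S^{(k)}(\boldsymbol\beta_0,t)\|\le E\sup|w_1(\boldsymbol\beta,t)-w_1(\boldsymbol\beta_0,t)|\,\|\mathbf x_1(t)\|^k\to0,$$

by dominated convergence with bound $W_1$. Also $S^{(k)}(\boldsymbol\beta_0,t)\to s^{(k)}(t)$ by the law of large numbers. Hence $D_n(t)=G(t)\sup\|V(\boldsymbol\beta,t)-v(t)\|$ tends to zero in probability for each $t$. For large $n$ we have $D_n(t)S^{(0)}(\boldsymbol\beta_0,t)\le2K^3$. So (5.1), Condition A and dominated convergence give

$$E\,\frac1n\int D_n\,d\bar N=\int E\{D_n(t)S^{(0)}(\boldsymbol\beta_0,t)\}h_0(t)\,dt\to0.$$

Since $P(G\equiv1)\to1$, it follows that $J_n(\boldsymbol\beta)=n^{-1}\sum_i\int v\,dN_i+o_P(1)$ uniformly on the ball. The summands are bounded, independent and identically distributed. Their mean is $I$, by (5.1). □

**LEMMA 5.2.** *For every $\boldsymbol\beta$ and $n$, $\ E\exp\{\ell(\boldsymbol\beta)-\ell(\boldsymbol\beta_0)\}=1$.*

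PROOF. A failure of subject $i$ at time $t$ contributes a factor $\rho_i(t)$ to the likelihood ratio. Here $\rho_i(t)=\pi_i(\boldsymbol\beta,t)/\pi_i(\boldsymbol\beta_0,t)$ if $G(t)Y_i(t)=1$, and $\rho_i(t)=1$ otherwise. Because the $\pi_i(\boldsymbol\beta,t)$ sum to one,

$$\sum_i\rho_i(t)w_i(\boldsymbol\beta_0,t)=\sum_iw_i(\boldsymbol\beta_0,t). \tag{5.3}$$

Let $L_k$ be the product of the first $k$ factors, or of all of them if there are fewer than $k$ failures. Thus $L_0=1$ and $L_n$ is the likelihood ratio. The process $H(t)=L_{k-1}1\{\bar N(t-)=k-1\}$ is predictable, as it involves only failures before $t$, and

$$L_k-L_{k-1}=\sum_i\int H\rho_i\,dN_i-\sum_i\int H\,dN_i.$$

By (5.1) and (5.3), the two sums have the same mean. If $EL_{k-1}=1$, this mean is finite, because the second sum is at most $L_{k-1}$. Hence $EL_k=1$ for all $k$, by induction. □

We use the following form of the continuity theorem [Curtiss (1942), with the Cramér–Wold device]. If the moment generating functions of a sequence of random vectors are eventually finite on a fixed neighborhood of the origin, and converge there to that of $\mathbf Z$, then the vectors converge in distribution to $\mathbf Z$.

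**LEMMA 5.3.** *$\mathbf Z_n\to N(\mathbf 0,I)$ in distribution.*

PROOF. Fix $\mathbf u$, and let $n$ be so large that $\boldsymbol\beta_0+2\mathbf u/\sqrt n\in\mathcal B$. By Taylor's formula, (5.2) and Lemma 5.1,

$$\ell(\boldsymbol\beta_0+\mathbf u/\sqrt n)-\ell(\boldsymbol\beta_0)=\mathbf u^T\mathbf Z_n-R_n,$$

where $0\le R_n\le K^2\|\mathbf u\|^2/2$ and $R_n\to q=\mathbf u^TI\mathbf u/2$ in probability. Lemma 5.2 says that $Ee^{\mathbf u^T\mathbf Z_n-R_n}=1$, so $Ee^{\mathbf u^T\mathbf Z_n}\le e^{K^2\|\mathbf u\|^2/2}$. Use this bound at $2\mathbf u$ in the Cauchy–Schwarz inequality:

$$\big|1-e^{-q}Ee^{\mathbf u^T\mathbf Z_n}\big|=\big|E\{e^{\mathbf u^T\mathbf Z_n}(e^{-R_n}-e^{-q})\}\big|\le e^{K^2\|\mathbf u\|^2}\{E(e^{-R_n}-e^{-q})^2\}^{1/2}.$$

The right side tends to zero by bounded convergence. Thus $Ee^{\mathbf u^T\mathbf Z_n}\to e^{\mathbf u^TI\mathbf u/2}$. □

**5.3. The penalized estimator.**

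PROOF OF THEOREM 3.1. Fix $M$. By (2.1) and $b_n\to0$, for large $n$ we have $|p_n'|\le2\alpha_n$ within distance $M\alpha_n$ of each $|\beta_{j0}|$, $j\le s$. This remains true for some sequence $M=M_n\to\infty$, which we choose to grow so slowly that $r_n=M_n\alpha_n\to0$.

Let $\hat{\boldsymbol\beta}$ maximize the upper semicontinuous function $Q$ on the ball $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le r_n$. Put $\Delta=\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|$, and let $\kappa>0$ be the least eigenvalue of $I$. The penalty terms with $j>s$ are smallest at $\boldsymbol\beta_0$, so Taylor's formula and Lemma 5.1 give

$$0\le\frac{Q(\hat{\boldsymbol\beta})-Q(\boldsymbol\beta_0)}n\le\big(n^{-1/2}\|\mathbf Z_n\|+2\sqrt s\,\alpha_n\big)\Delta-\tfrac12\{\kappa-o_P(1)\}\Delta^2.$$

By Lemma 5.3, $\Delta=O_P(\alpha_n)=o_P(r_n)$. With probability tending to one, $\hat{\boldsymbol\beta}$ is interior to the ball and hence maximizes $Q$ locally. □

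PROOF OF THEOREM 3.2. For any estimator with $\hat{\mathbf u}=\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)=O_P(1)$, integrate $J_n$ along the segment from $\boldsymbol\beta_0$ to $\hat{\boldsymbol\beta}$. Lemma 5.1 with $r_n=n^{-1/4}$ and Lemma 5.3 yield

$$n^{-1/2}\nabla\ell(\hat{\boldsymbol\beta})=\mathbf Z_n-I\hat{\mathbf u}+o_P(1)=O_P(1). \tag{5.4}$$

First assume (2.3), and let $\hat{\boldsymbol\beta}$ be any root-$n$ consistent local maximizer. One exists by Theorem 3.1. We may work on the event $\|\hat{\mathbf u}\|\le M$, whose probability is arbitrarily close to one for large $M$. Differentiating $Q$ in each nonzero coordinate gives

$$(\mathbf Z_n-I\hat{\mathbf u})_j+o_P(1)=\sqrt n\,p_n'(|\hat\beta_j|)\operatorname{sgn}(\hat\beta_j)\qquad\text{whenever }\hat\beta_j\ne0. \tag{5.5}$$

The left side is $O_P(1)$. For $j>s$, by (2.3), the absolute value of the right side is at least a positive multiple of $\sqrt n\lambda_n$, which diverges. Hence $P(\hat\beta_j\ne0)\to0$, and (i) holds.

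For $j\le s$, the right side is the $j$th component of $\sqrt n\,\mathbf b+\Sigma\hat{\mathbf u}_1+o_P(1)$, by (2.1). In view of (i), these $s$ equations read

$$(I_1+\Sigma)\hat{\mathbf u}_1+\sqrt n\,\mathbf b=\mathbf Z_{n1}+o_P(1),$$

where $\mathbf Z_{n1}$ consists of the first $s$ components of $\mathbf Z_n$. Lemma 5.3 now gives (ii).

It remains to prove existence when only (2.2) is assumed. Carry out the proof of Theorem 3.1 within the subspace $\boldsymbol\beta_2=\mathbf 0$. The resulting $\hat{\boldsymbol\beta}$ is root-$n$ consistent and satisfies (i). It also satisfies (5.5) for $j\le s$, and hence (ii).

By (2.2), there is a $c>0$ such that, for each large $n$, $p_n(\theta)\ge c\lambda_n\theta$ for all sufficiently small $\theta\ge0$. By (5.4), with probability tending to one, $\max_j|\partial\ell/\partial\beta_j|<cn\lambda_n$ at $\hat{\boldsymbol\beta}$, and so also on a neighborhood of it. On a small enough neighborhood, therefore,

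$$Q(\boldsymbol\beta_1,\boldsymbol\beta_2)\le Q(\boldsymbol\beta_1,\mathbf 0)\le Q(\hat{\boldsymbol\beta}).$$

Thus $\hat{\boldsymbol\beta}$ is a local maximizer in $\mathbb R^d$. □

## References

ANDERSEN, P. K. and GILL, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10** 1100–1120.

BRADIC, J., FAN, J. and JIANG, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39** 3092–3120.

COX, D. R. (1975). Partial likelihood. *Biometrika* **62** 269–276.

CURTISS, J. H. (1942). A note on the theory of moment generating functions. *Ann. Math. Statist.* **13** 430–433.

FAN, J. and LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96** 1348–1360.

FAN, J. and LI, R. (2002). Variable selection for Cox's proportional hazards model and frailty model. *Ann. Statist.* **30** 74–99.

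GEYER, C. J. (2013). Asymptotics of maximum likelihood without the LLN or CLT or sample size going to infinity. *IMS Collections* **10** 1–24. arXiv:1206.4762.

HJORT, N. L. and POLLARD, D. (1993). Asymptotics for minimisers of convex processes. Preprint. arXiv:1107.3806.

KIM, Y., CHOI, H. and OH, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *J. Amer. Statist. Assoc.* **103** 1665–1673.

LE CAM, L. and YANG, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, New York.

LIN, D. Y. and WEI, L. J. (1989). The robust inference for the Cox proportional hazards model. *J. Amer. Statist. Assoc.* **84** 1074–1078.

MCLEISH, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* **2** 620–628.

TER SCHURE, J., PÉREZ-ORTIZ, M. F., LY, A. and GRÜNWALD, P. D. (2024). The anytime-valid logrank test: error control under continuous monitoring with unlimited horizon. *New England J. Statist. Data Sci.* **2** 190–214.

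YU, Y., BRADIC, J. and SAMWORTH, R. J. (2021). Confidence intervals for high-dimensional Cox models. *Statist. Sinica* **31** 243–267. arXiv:1803.01150.
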